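# A RANK COUNT FOR THE ARNOLDI-TYPE REDUCTION OF QUADRATIC MATRIX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ye proved that, in exact arithmetic, their Arnoldi-type process for $\lambda^2I-\lambda A-B$ yields projections of lower bandwidth at most $p+1$ whenever a nontrivial linear combination of $A$ and $B$ has rank $p$. We prove this theorem by one dimension count. We also give short proofs of their decomposition theorem, their residual bound, and their a priori bound for diagonalizable linearizations. For the a priori bound we lower the polynomial degree by one when $p\le1$ and $p+1$ divides the projection size. Examples with $p=0$ and $p=1$ show that the published bound is false without some such change.

**Key words.** quadratic matrix polynomial, Krylov subspace, Arnoldi process, low rank, bandwidth

**AMS subject classifications.** 65F15, 15A18

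## 1. Introduction

A large eigenvalue problem is commonly solved by projecting it onto a small subspace built from matrix-vector products. For the quadratic eigenvalue problem [7]

$$(\lambda^2I-\lambda A-B)x=0,\qquad A,B\in\mathbb C^{n\times n},$$

Li and Ye [5] build one orthonormal sequence by applying $A$ and $B$ in turn. In general the lower bandwidth of the projected matrices grows at every step. Their main structural result [5, Theorem 3.1], on which their convergence analysis rests, is that it never exceeds $p+1$ if

$$\zeta B+\xi A=E,\qquad (\zeta,\xi)\ne(0,0),\qquad \operatorname{rank}E=p. \tag{1.1}$$

The proof in [5] singles out the steps at which $B$ contributes a new vector. It finds an echelon pattern in the corresponding columns of the projection of $E$, bounds their number by $p$, and converts this into a bound on the bandwidth. The case $\xi\neq0$ needs a parallel argument.

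The purpose of this paper is to prove the same theorem without following the individual steps. After $j$ steps, the computed vectors span the same space as $q_1,Aq_1,Bq_1,\dots,Aq_j,Bq_j$. Modulo the range of $E$, one of the two matrices is redundant. So there are at most $1+j+p$ computed vectors.

The other results of [5] on the process follow quickly, with one qualification. The a priori bound [5, Theorem 3.5] is not true in the full generality in which it is stated. We prove it as stated unless $p\le1$ and $p+1$ divides the projection size, and with the degree lowered by one in those cases. The least squares application in [5] is not treated here.

The closest earlier work is [5] and its sequel [3]; other projection methods for quadratic problems include [1]. We know of no earlier proof of the bandwidth theorem by this count, although we have not compared it with the full text of [3]. The individual devices are familiar. The range of a low rank term is often used in Krylov methods; see, e.g., [2]. Our proof of the decomposition theorem is the Gram–Schmidt argument for staircase forms [8, 6], which is also implicit in [5, section 2.2]. Moment matching by block diagonal projection is standard in model reduction [4]. The passage from moments to eigenvalues is that of Ye [9], as used in [5]. No result from these papers is assumed in our proofs.

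Section 2 describes the process. Section 3 proves the main theorem and its consequences, section 4 gives the two counterexamples, and section 5 concludes.

**Notation.** Arithmetic is exact, $\|\cdot\|$ is the 2-norm, and $e_j$ is the $j$th coordinate vector of the appropriate size. For orthonormal $q_1,q_2,\dots$ we write $Q_j=[q_1,\dots,q_j]$ and $\mathcal V_j=\operatorname{range}Q_j$. For unitary $Q=Q_n$ we put $H_a=Q^*AQ=(h_{a;ij})$ and $H_b=Q^*BQ=(h_{b;ij})$.

## 2. Simultaneous reduction of two matrices

### 2.1. Decomposition theorem

The following is [5, Theorem 2.2]. It is included for completeness and is not used later.

**THEOREM 2.1.** *For every unit vector $q_1$ there is a unitary $Q$ with first column $q_1$ such that $h_{a;ij}=0$ for $i>2j$ and $h_{b;ij}=0$ for $i>2j+1$.*

*Proof.* Write $w_{2j}=Aq_j$ and $w_{2j+1}=Bq_j$. For $i=2,\dots,n$, the vector $w_i$ is determined by $q_1,\dots,q_{i-1}$. Choose a unit vector $q_i\perp\mathcal V_{i-1}$ with $w_i\in\mathcal V_i$; if $w_i\in\mathcal V_{i-1}$, any choice will do. The inclusions $w_i\in\mathcal V_i$ are the asserted zero patterns. □

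### 2.2. Arnoldi-type process

The process of [5] adds no vector when a product lies in the current span.

**ALGORITHM 2.1** (Li and Ye). Start with a unit vector $q_1$ and $N=1$. For $j=1,2,\dots$, as long as $j\le N$:

1. Orthogonalize $Aq_j$ against $q_1,\dots,q_N$. If the remainder is nonzero, increase $N$ by one and let $q_N$ be the normalized remainder. Set $\alpha_j=N$.
2. Do the same with $Bq_j$. Set $\beta_j=N$.

From now on $N\le n$ is the final number of vectors, and $Q$ is any unitary completion of $Q_N$. A run that is stopped earlier produces an initial part of the same data. The orthogonalization coefficients are entries of $H_a$ and $H_b$, and for $j\le N$,

$$h_{a;ij}=0\quad(i>\alpha_j),\qquad h_{b;ij}=0\quad(i>\beta_j). \tag{2.1}$$

Each operation enlarges the current span by exactly the product being processed, whether or not the remainder vanishes. Hence

$$\mathcal V_{\beta_j}=\operatorname{span}\{q_1\}+A\mathcal V_j+B\mathcal V_j. \tag{2.2}$$

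## 3. Low rank case

We can now prove the main theorem, [5, Theorem 3.1].

**THEOREM 3.1.** *Assume (1.1). At every step $j$ of Algorithm 2.1,*

$$\alpha_j\le\beta_j\le j+1+p .$$

*In particular, the computed columns of $H_a$ and $H_b$ have lower bandwidth at most $p+1$.*

*Proof.* Let $C=A$ if $\zeta\ne0$, and $C=B$ otherwise. Both $A$ and $B$ are linear combinations of $C$ and $E$, so (2.2) gives

$$\mathcal V_{\beta_j}\subseteq\operatorname{span}\{q_1\}+C\mathcal V_j+\operatorname{range}E .$$

Taking dimensions, $\beta_j\le1+j+p$. The inequality $\alpha_j\le\beta_j$ holds by construction, and the bandwidth follows from (2.1). □

### 3.1. Residuals of Ritz pairs

In the rest of this section we assume (1.1), fix $1\le k\le N$, and put $A_k=Q_k^*AQ_k$ and $B_k=Q_k^*BQ_k$. The next statement is [5, Theorem 3.2].

**THEOREM 3.2.** *Let $(\theta^2I-\theta A_k-B_k)u=0$ and $r=(\theta^2I-\theta A-B)Q_ku$. Then $r\perp\mathcal V_k$ and*

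$$\|r\|\le(|\theta|\,\|A\|+\|B\|)\,\|\hat u\|,$$

*where $\hat u$ consists of the last $\min\{k,p+1\}$ entries of $u$.*

*Proof.* The hypothesis says that $Q_k^*r=0$. Thus, with $\Pi=I-Q_kQ_k^*$, we have $r=\Pi r=-\Pi(\theta A+B)Q_ku$. By Theorem 3.1, the columns of $\Pi(\theta A+B)Q_k$ with index $j<k-p$ vanish. Take norms. □

### 3.2. Convergence of Ritz values

Consider the linearizations

$$L=\begin{pmatrix}0&I\\H_b&H_a\end{pmatrix},\qquad L_k=\begin{pmatrix}0&I\\B_k&A_k\end{pmatrix}=W^*LW,$$

where $W=\operatorname{diag}(J,J)$ and $J$ consists of the first $k$ columns of $I_n$. Let $m\ge0$ be an integer such that

$$m(p+1)<k,\qquad\text{or}\qquad m(p+1)=k\ \text{ and }\ p\ge2. \tag{3.1}$$

**LEMMA 3.3.** *Under (1.1) and (3.1), $e_1^*f(L)e_1=e_1^*f(L_k)e_1$ for every polynomial $f$ of degree at most $m+2$.*

*Proof.* Let $\mathcal W_j$ consist of the vectors in $\mathbb C^{2n}$ both of whose halves vanish after their $j$th entry, so that $\mathcal W_k=\operatorname{range}W$. Theorem 3.1 gives $L\mathcal W_j\subseteq\mathcal W_{j+p+1}$ for $j\le k$. Also $e_1\in\mathcal W_1$, and $Le_1\in\mathcal W_3$ because $\beta_1\le3$. Therefore, for $1\le i\le m$, the vector $L^ie_1$ lies in $\mathcal W_{1+i(p+1)}$, and even in $\mathcal W_{i(p+1)}$ if $p\ge2$. By (3.1), $WW^*L^ie_1=L^ie_1$ for $0\le i\le m$. Induction then gives

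$$L_k^ie_1=W^*L^ie_1\qquad(0\le i\le m+1).$$

Multiply on the left by $e_1^*L_k$ and use $e_1^*L_kW^*=e_{n+1}^*=e_1^*L$. This proves the claim for $f=t,\dots,t^{m+2}$, and $f=1$ is trivial. □

Suppose now that $L$ and $L_k$ are diagonalizable:

$$L=X^*\operatorname{diag}(\lambda_1,\dots,\lambda_{2n})Y,\qquad L_k=U^*\operatorname{diag}(\theta_1,\dots,\theta_{2k})V,\qquad X^*Y=I,\quad U^*V=I. \tag{3.2}$$

Denote the entries of $Xe_1,Ye_1,Ue_1,Ve_1$ by $x_i,y_i,u_i,v_i$. Let $\theta_1$ be a Ritz value nearest to $\lambda_1$, and put

$$S=\{\lambda_i\}_{i\ne1}\cup\{\theta_i\}_{i\ne1},\qquad K=\max_{t\in S}|t-\theta_1|,\qquad \epsilon_\ell=\inf_{\deg\varphi\le\ell,\ \varphi(\lambda_1)=1}\ \max_{t\in S}|\varphi(t)|.$$

**THEOREM 3.4.** *Assume (1.1), (3.1), (3.2), and $x_1y_1\ne0$. Then*

$$|\lambda_1-\theta_1|\le K\epsilon_{m+1}\,
\frac{\big(\sum_{i\ne1}|x_i|^2+\sum_{i\ne1}|u_i|^2\big)^{1/2}}{|x_1|}\,
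\frac{\big(\sum_{i\ne1}|y_i|^2+\sum_{i\ne1}|v_i|^2\big)^{1/2}}{|y_1|}. \tag{3.3}$$

*Proof.* Let $\deg\varphi\le m+1$ and $\varphi(\lambda_1)=1$. Lemma 3.3 with $f(t)=(t-\theta_1)\varphi(t)$ reads

$$(\lambda_1-\theta_1)\bar x_1y_1=\sum_{i\ne1}f(\theta_i)\bar u_iv_i-\sum_{i\ne1}f(\lambda_i)\bar x_iy_i .$$

Use $|f|\le K\max_S|\varphi|$ on $S$, apply the Cauchy–Schwarz inequality, and take the infimum over $\varphi$. □

Theorem 3.5 of [5] asserts (3.3) with $m=\lfloor k/(p+1)\rfloor$. This value satisfies (3.1) unless $p\le1$ and $p+1$ divides $k$. In those cases $m-1$ satisfies (3.1). The discrepancy comes from the proof of [5, Lemma 3.4]. It allows $(\ell-1)(p+1)$ nonzero entries in a vector for which the bandwidth guarantees only $1+(\ell-1)(p+1)$.

## 4. Examples

We show that (3.3) with $m=\lfloor k/(p+1)\rfloor$ can fail both for $p=1$ and for $p=0$. Nothing in section 3 depends on these examples.

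With $T(z)=z^2I-zH_a-H_b$, block elimination gives

$$F(z):=e_1^*(zI-L)^{-1}e_1=e_1^*T(z)^{-1}(zI-H_a)e_1=\frac{1+e_1^*T(z)^{-1}H_be_1}{z}.$$

By (3.2), also $F(z)=\sum_i\bar x_iy_i/(z-\lambda_i)$. Define $T_k$ and $F_k$ in the same way from $L_k$.

We choose an eigenvector basis of $L$ that contains the nonzero components of $e_1$ in the eigenspaces. Then each $\bar x_iy_i$ is zero or a residue of $F$. We rescale the basis so that $|x_i|=|y_i|$ if this product is nonzero, and $|x_i|,|y_i|\le1$ otherwise. We do the same for $L_k$. For a family of fixed size with $\lambda_1$ simple and with bounded eigenvalues and residues, the right-hand side of (3.3) is then

$$O\big(\epsilon_{m+1}/|\operatorname{res}_{\lambda_1}F|\big). \tag{4.1}$$

In both examples $q_1=e_1$ and $\omega=e^{2\pi i/3}$.

### 4.1. Rank one

Take $k=4$, so that $m=2$. For small $\eta>0$ let

$$A=\begin{pmatrix}\eta&0&1&0&1-\eta\\1&2\eta&0&0&-1\\0&0&0&0&1\\0&1&0&3\eta&0\\0&0&1&0&1\end{pmatrix},\qquad B=E=e_3s^*,\qquad s=e_1+e_5 .$$

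The products $Ae_1,Be_1,Ae_2,Ae_3$ generate $e_2,e_3,e_4,e_5$ in this order, so $Q=I$.

We have $Ae_3=s$, $As=s+e_3$, $Be_3=0$, and $Bs=2e_3$. Thus $\operatorname{span}\{e_3,s\}$ is invariant under $A$ and $B$. On the quotient, $B$ vanishes and $A$ is triangular with diagonal $\eta,2\eta,3\eta$. Therefore, with $g(z)=(z-2)(z^2+z+1)$,

$$\det T(z)=z^4g(z)(z-\eta)(z-2\eta)(z-3\eta),\qquad F(z)=\frac1z+\frac1{zg(z)} .$$

For $A_4$ and $B_4=e_3e_1^*$, the space $\operatorname{span}\{e_2,e_4\}$ is invariant. Modulo this space, $A_4e_3=e_1$ and $A_4e_1=\eta e_1$. Therefore, with $g_4(z)=z^3-\eta z^2-1$,

$$\det T_4(z)=z^3g_4(z)(z-2\eta)(z-3\eta),\qquad F_4(z)=\frac1z+\frac1{zg_4(z)} .$$

The nonzero eigenvalues are simple. The kernels of $L$ and $L_4$ have the dimensions of $\ker B$ and $\ker B_4$, namely 4 and 3. So both linearizations are diagonalizable. All residues stay bounded as $\eta\to0$.

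Take $\lambda_1=2$, where $F$ has residue $1/14$. The nearest Ritz value is $\theta_1=1+O(\eta)$. Every point of $S$ is within $O(\eta)$ of $0$, $\omega$, or $\bar\omega$. The cubic $\varphi(t)=t(t^2+t+1)/14$ therefore gives $\epsilon_3=O(\eta)$. By (4.1), the right-hand side of (3.3) tends to 0, while the left-hand side tends to 1.

### 4.2. Rank zero

Take $k=3$, so that $m=3$. For small $c>0$ let

$$A=\begin{pmatrix}0&0&1&2\\1&0&0&2\\0&1&0&2\\0&0&1&0\end{pmatrix},\qquad B=cA .$$

Again $Q=I$. The eigenvalues of $A$ are $2,-1,\omega,\bar\omega$, and those of $A_3$ are $1,\omega,\bar\omega$. The function

$$e_1^*(tI-A)^{-1}e_1=\frac{t^3-2t-2}{(t-2)(t+1)(t^2+t+1)}$$

has a residue $w_\mu$ at each eigenvalue $\mu$, with $w_2=2/21$. Diagonalizing $A$ gives

$$F(z)=\sum_\mu w_\mu\frac{z-\mu}{z^2-\mu z-c\mu},$$

and $F_3$ has the same form with $A_3$ in place of $A$. Each $\mu$ contributes the two distinct roots

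$$\lambda_+(\mu)=\mu+c+O(c^2),\qquad\lambda_-(\mu)=-c+O(c^2).$$

Hence $L$ and $L_3$ are diagonalizable, and the residues are bounded as $c\to0$.

Take $\lambda_1=\lambda_+(2)$, where $F$ has residue $c/21+O(c^2)$. Then $\theta_1=\lambda_+(1)$. The quartic with zeros $-c,\lambda_+(-1),\lambda_+(\omega),\lambda_+(\bar\omega)$ and value 1 at $\lambda_1$ gives $\epsilon_4=O(c^2)$. By (4.1), the right-hand side of (3.3) is $O(c)$, while the left-hand side tends to 1.

## 5. Conclusions

The bandwidth theorem of Li and Ye follows in full from the span identity (2.2) and one dimension count. The same inclusion yields their residual bound and, for diagonalizable linearizations, their a priori bound under condition (3.1). The examples show that the excluded cases of the a priori bound cannot simply be restored, for either $p=0$ or $p=1$.

## REFERENCES

[1] Z. Bai and Y. Su, *SOAR: A second-order Arnoldi method for the solution of the quadratic eigenvalue problem*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 640–659.

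[2] B. Beckermann, D. Kressner, and M. Schweitzer, *Low-rank updates of matrix functions*, arXiv:1707.03045, 2017.

[3] L. Hoffnung, R.-C. Li, and Q. Ye, *Krylov type subspace methods for matrix polynomials*, Linear Algebra Appl., 415 (2006), pp. 52–81.

[4] R.-C. Li and Z. Bai, *Structure-preserving model reduction using a Krylov subspace projection formulation*, Commun. Math. Sci., 3 (2005), pp. 179–199.

[5] R.-C. Li and Q. Ye, *A Krylov subspace method for quadratic matrix polynomials with application to constrained least squares problems*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 405–428.

[6] S. Patnaik, S. Petrovic, and G. Weiss, *Universal block tridiagonalization in $\mathcal B(\mathcal H)$ and beyond*, arXiv:1905.00823, 2019.

[7] F. Tisseur and K. Meerbergen, *The quadratic eigenvalue problem*, SIAM Rev., 43 (2001), pp. 235–286.

[8] G. Weiss, *Commutators of Hilbert–Schmidt operators. II*, Integral Equations Operator Theory, 3 (1980), pp. 574–600.

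[9] Q. Ye, *A convergence analysis for nonsymmetric Lanczos algorithms*, Math. Comp., 56 (1991), pp. 677–691.
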